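\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mV}{\mathcal{V}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mS}{\mathcal{S}}
\newcommand{\mT}{\mathcal{T}}
\renewcommand{\hat}{\widehat}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{On the Schatten Tensor Train Norm:\\ Completion without Incoherence and an Entropy Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Schatten tensor train (TT) norm averages the nuclear norms of $K-1$ unfoldings, yet the sampling argument behind its completion bound uses only one of them. We ask what the others contribute. First, we show that they remove the need for incoherence. Minimizing the norm completes every tensor with an error in the entrywise $4/3$ norm that is optimal up to a factor $K\log^2N$, where $N$ is the number of entries. Next, we determine the exponent of the exact recovery threshold for generic tensor trains with identical cores. It is half the Shannon entropy of the squared entries, whereas every single unfolding is limited by half their min-entropy. The average can thus succeed with $N^{1/2+\epsilon}$ entries where each of its terms needs $N^{1-\epsilon}$. Finally, the other terms can also hurt: if only the middle unfolding is incoherent, the sharp sample size is $N^{3/4}$ rather than $N^{1/2}$.
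\end{abstract}

\section{Introduction}

Tensor train (TT) decomposition~\cite{oseledets} represents an order-$K$ tensor compactly when its unfoldings at the $K-1$ cuts between consecutive modes have low rank. The Schatten TT norm~\cite{phien,bengua} is the average of the nuclear norms of these unfoldings, and it serves as a convex surrogate of the TT rank. Imaizumi, Maehara and Hayashi~\cite{imh} began the statistical study of tensor completion with this norm.

Their analysis has a curious feature. It assumes incoherence at \emph{one} cut, and it takes its sample size from matrix completion at that cut. The other $K-2$ terms of the norm play no part in the sampling argument. Two pieces of evidence suggest that nothing is lost by this. For Gaussian measurements, a sum of norms is no better in order than its best term~\cite{oymak,mu}. For incoherent tensors with $N$ entries, the middle unfolding already attains the order $\sqrt N$ that the sum requires. One is led to ask: \emph{do the other terms change which tensors can be completed, and from how many entries?}

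In this paper, we show that they do, by factors exponential in $K$. The mechanism is simple. The nuclear norm of a matrix controls each unobserved entry through its row \emph{or} through its column. Along a chain of cuts, every entry must pass from the first kind to the second somewhere. At that mode it is controlled through its row \emph{and} its column, which is the hypothesis of Littlewood's $4/3$ inequality. This gives a nearly optimal error bound that holds for all tensors at once (Theorem~\ref{thm:main}).

We then turn to exact recovery. The bound lets us replace the largest leverage score by a typical one (Theorem~\ref{thm:upper}), and we prove a converse in terms of typical entries (Theorem~\ref{thm:lower}). For generic tensor trains with identical cores the two results meet, and the threshold is given by a Shannon entropy (Theorem~\ref{thm:entropy}). For instance, the tensor $(\sqrt{0.9},\sqrt{0.1})^{\otimes K}$ is recovered from $N^{0.77}$ entries, while every single unfolding fails with $N^{0.92}$. Last, we find the sharp sample size under the one-cut assumption of~\cite{imh}, which is larger than the one stated there (Theorem~\ref{thm:onecut}).

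\section{Preliminaries}

\subsection{Notation}

We consider real tensors of order $K\ge2$ with all modes of size $I\ge2$, and we put $N=I^K$. The entry of $X$ at $x\in[I]^K$ is $X(x)$. We write $\|X\|_q$ for the entrywise $\ell_q$ norm, $\|X\|_F=\|X\|_2$, and $\|M\|_s$ for the nuclear norm of a matrix $M$. For a set $A$ of entries, $\one_A$ is its indicator and $X\one_A$ is the entrywise product. Logarithms are natural. Unless stated otherwise, $C$ is an absolute constant that may change from line to line.

\subsection{Tensor Train Decomposition}

The unfolding $Q_k(X)$ at cut $k$ has its rows indexed by $(x_1,\dots,x_k)$ and its columns by $(x_{k+1},\dots,x_K)$. Its rank $R_k$ is the $k$-th TT rank, and $R$ denotes an upper bound on all the $R_k$. The Schatten TT norm is
\[
\|X\|_{s,T}=\frac1{K-1}\sum_{k=1}^{K-1}\|Q_k(X)\|_s .
\]
Every unfolding has rank at most $\sqrt N$, so
\begin{equation}\label{eq:basic}
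\|X\|_F\le\|Q_k(X)\|_s\le\min\{\|X\|_1,\;N^{1/4}\|X\|_F\}.
\end{equation}

For the true tensor $X^*\neq0$, let $Q_k(X^*)=U_k\Sigma_kV_k^T$ be the compact singular value decomposition, and let $\mU_k,\mV_k$ be the ranges of $U_k,V_k$. We set $U_0=V_K=1$. These spaces are nested:
\begin{equation}\label{eq:nested}
\mU_k\subset\mU_{k-1}\otimes\R^I,\qquad \mV_{k}\subset\R^I\otimes\mV_{k+1}\qquad(1\le k\le K-1).
\end{equation}
The \emph{leverage scores} of a prefix $y\in[I]^k$ and a suffix $z\in[I]^{K-k}$ are $\ell_k(y)=\|U_k^Te_y\|^2$ and $r_k(z)=\|V_k^Te_z\|^2$.

\subsection{Tensor Completion Problem}

Each entry belongs to the observed set $\Omega$ independently with probability $p$, so about $n=pN$ entries are seen. We write $P_\Omega X=X\one_\Omega$. The data are $Y=P_\Omega X^*+\mathcal E$ with $\|\mathcal E\|_F\le\zeta$. We study the constrained form of the convex estimator of~\cite{imh},
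\begin{equation}\label{eq:prob}
\hat X\in\arg\min\bigl\{\|X\|_{s,T}:\ \|P_\Omega X-Y\|_F\le\zeta\bigr\}.
\end{equation}
When $\zeta=0$, we say that the program \emph{succeeds} if $X^*$ is its unique minimizer, and that it \emph{fails} if $X^*$ is not a minimizer. All proofs are in the appendix.

\section{Completion without Incoherence}

Our first theorem makes no assumption on the rank, the coherence or the size of the entries.

\begin{theorem}\label{thm:main}
Let $\Gamma=C_0KI^{1/4}p^{-1/2}\log^2N$, where $C_0$ is an absolute constant. With probability at least $1-1/N$, every tensor $\Delta$ satisfies
\begin{equation}\label{eq:main}
\|\Delta\|_{4/3}\le\Gamma\bigl(\|\Delta\|_{s,T}+N^{1/4}\|P_\Omega\Delta\|_F\bigr).
\end{equation}
On this event, for every $X^*$ and every minimizer of \eqref{eq:prob},
\[
\|\hat X-X^*\|_{4/3}\le2\Gamma\bigl(\|X^*\|_{s,T}+N^{1/4}\zeta\bigr).
\]
\end{theorem}

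To read the bound, suppose that $\zeta=0$ and that $X^*$ has $M$ nonzero entries of equal magnitude. Then the relative error is at most $2\Gamma\sqrt R\,M^{-1/4}$. It is small once $p\gg R\sqrt{I/M}$, up to a factor $K^2\log^4N$, wherever those entries lie. In contrast, an unfolding in which they occupy a single row needs $p$ of constant order.

The next proposition shows that the bound is nearly optimal, and that it is a property of the whole chain of cuts.

\begin{proposition}\label{prop:sharp}
Let $\Omega$ be any set of $pN$ entries, with $p\le1/2$.
\begin{enumerate}
\item[(a)] If $p\ge I^{-\lfloor(K-1)/2\rfloor}$, then some $\Delta\ne0$ with $P_\Omega\Delta=0$ satisfies $\|\Delta\|_{4/3}\ge\frac15I^{1/4}p^{-1/2}\|\Delta\|_{s,T}$.
\item[(b)] For any reshaping $Q$ of tensors into matrices, some $\Delta\ne0$ with $P_\Omega\Delta=0$ satisfies $\|\Delta\|_{4/3}\ge\frac12N^{1/8}\|Q(\Delta)\|_s$.
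\end{enumerate}
\end{proposition}

The tensors $\Delta$ and $-\Delta$ give the same data. Hence, in the range of (a), no estimator and no set of $pN$ entries improves the noiseless bound of Theorem~\ref{thm:main} by more than a factor $CK\log^2N$.

\section{Theoretical Analysis of Exact Recovery}

\subsection{Bounds for General Tensors}

The usual incoherence assumption bounds all the leverage scores. We allow large scores, provided that their total is small. For $1\le k\le K$, $y\in[I]^{k-1}$ and $z\in[I]^{K-k}$, put $\pi_k(y,z)=\ell_{k-1}(y)\,r_k(z)$.

\begin{assumption}[Typical Incoherence]\label{asmp}
There is a level $\theta>0$ such that, for $k=1,\dots,K$,
\[
\sum_{(y,z):\ \pi_k(y,z)>\theta^2}\pi_k(y,z)\le\frac1{64K^2R}.
\]
\end{assumption}

\begin{theorem}\label{thm:upper}
With probability at least $1-1/N$, the following holds for all $X^*$ simultaneously. If $X^*$ satisfies Assumption~\ref{asmp} and
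\[
p\ge CK^4R^2\sqrt I\,\theta\log^4N,
\]
then every minimizer of \eqref{eq:prob} satisfies $\|\hat X-X^*\|_F\le N^{1/4}\zeta$. In particular, the program succeeds when $\zeta=0$.
\end{theorem}

Since $|X^*(y,i,z)|\le\pi_k(y,z)^{1/2}\|X^*\|_F$, the level $\theta$ is an upper bound on the typical size of a normalized entry. In the other direction, a lower bound on that size forces failure.

\begin{theorem}\label{thm:lower}
Let $\|X^*\|_F=1$ and $\zeta=0$. For $\theta\in(0,1]$ and an integer $L\ge1$, put
$\tau=\lceil K/L\rceil\log(eR)+2\log(1/\theta)$. Suppose that
\[
\sum_{x:\ |X^*(x)|<\theta}X^*(x)^2\le\frac1{4R(\tau+2)I^L}.
\]
Then \eqref{eq:prob} fails with probability at least $1-2(eR)^{\lceil K/L\rceil/2}\,p/\theta$. The same holds for every weighted average of the norms $\|Q_k(\cdot)\|_s$.
\end{theorem}

Neither theorem involves a condition number.

\subsection{The Entropy Threshold}

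Fix matrices $G(1),\dots,G(I)\in\R^{R\times R}$ and nonzero vectors $\alpha,\beta\in\R^R$. For a word $w=(w_1,\dots,w_m)$, let $G(w)=G(w_1)\cdots G(w_m)$. Consider the tensor trains with identical cores
\begin{equation}\label{eq:uniform}
X^*_K(x)=\alpha^TG(x)\beta,\qquad x\in[I]^K.
\end{equation}
The core is \emph{injective} if, for some $m\ge1$, the matrices $G(w)$ with $w\in[I]^m$ span $\R^{R\times R}$. This is the standard nondegeneracy condition for matrix product states~\cite{pvwc}, and almost every core satisfies it. Let $H_K$ be the Shannon entropy of the probability distribution $X^*_K(x)^2/\|X^*_K\|_F^2$.

\begin{theorem}\label{thm:entropy}
Suppose that the core is injective and that $\zeta=0$. Then $h=\lim_{K\to\infty}H_K/K$ exists, and the following holds for every $\eta>0$, with probability tending to one as $K\to\infty$.
\begin{enumerate}
\item[(a)] If $p\ge e^{-K(h/2-\eta)}$, then \eqref{eq:prob} succeeds.
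\item[(b)] If $p\le e^{-K(h/2+\eta)}$, then \eqref{eq:prob} fails. So does the program with any other weights on the cuts.
\end{enumerate}
\end{theorem}

Thus the threshold is $n=Ne^{-H_K/2+o(K)}$, and equal weights attain the best exponent. For comparison, we record a version of the known fact that a matrix needs sampling in proportion to its leverage scores~\cite{candestao,chenany}.

\begin{proposition}\label{prop:single}
Let $X^*\ne0$ and $\zeta=0$, and let $Q$ be any reshaping into a matrix. Minimization of $\|Q(\cdot)\|_s$ fails with probability at least $1-p\|X^*\|_F/\|X^*\|_\infty$.
\end{proposition}

A single unfolding therefore needs $n\gtrsim Ne^{-H_{\min}/2}$, where $H_{\min}=\log(\|X^*\|_F^2/\|X^*\|_\infty^2)$ is the min-entropy of the same distribution.

The gap is visible already for $X^*=u^{\otimes K}$ with a unit vector $u$. Here $h=-\sum_iu_i^2\log u_i^2$, while $H_{\min}/K=-\log\max_iu_i^2$. Unless all nonzero coordinates of $u$ have the same magnitude, the Schatten TT norm needs exponentially fewer entries than every unfolding. The choice $u=(\sqrt{0.9},\sqrt{0.1})$ gives the example in the introduction.

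For an extreme case, let $u_1^2=\epsilon$ and let the other coordinates be equal. Then $h\ge(1-\epsilon)\log(I-1)$ and $\|X^*\|_\infty\ge\epsilon^{K/2}$. If $I$ is a large enough constant, the Schatten TT norm succeeds with $N^{1/2+\epsilon}$ entries, and each unfolding fails with $N^{1-\epsilon}$.

\subsection{Incoherence at One Cut}

We return to the assumption of~\cite{imh}, which is that at some cut $k'$,
\begin{equation}\label{eq:onecut}
\max_y\ell_{k'}(y)\le\mu R_{k'}I^{-k'},\qquad\max_zr_{k'}(z)\le\mu R_{k'}I^{-(K-k')}.
\end{equation}
It is printed there with $\mu<1$, which no matrix satisfies, so we take $\mu\ge1$ as usual.

\begin{theorem}\label{thm:onecut}
Let $K\ge3$, $1\le k'\le K-1$, $\zeta=0$ and $g=\lfloor\min\{k',K-k'\}/2\rfloor$.
\begin{enumerate}
\item[(a)] If $p\ge C\mu K^4R^3I^{-g}\log^4N$, then with probability at least $1-1/N$, program \eqref{eq:prob} succeeds for every $X^*$ of TT rank at most $R$ that satisfies \eqref{eq:onecut}.
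\item[(b)] There is a tensor of TT rank at most $2$, satisfying \eqref{eq:onecut} with $R_{k'}=1$ and $\mu=4$, for which \eqref{eq:prob} fails with probability at least $1-36pI^g$.
\end{enumerate}
\end{theorem}

When $K$ is divisible by four and $k'=K/2$, the sample size is $N^{3/4}$ up to logarithms and the factors in $\mu$ and $R$. The middle term alone needs only $N^{1/2}$ entries up to such factors~\cite{chen}.

This corrects Theorem~3 of~\cite{imh}. That theorem bounds the error of the penalized estimator by a multiple of the penalty coefficient $\lambda_n$, once $n\gtrsim\mu^2R\sqrt N\log^3N$. Without noise, it allows $\lambda_n\to0$. However, part (b) produces a tensor $X'$ that fits the data and has $\|X'\|_{s,T}<\|X^*\|_{s,T}$. For every $\lambda_n>0$, the penalized estimator has norm at most $\|X'\|_{s,T}$, so it stays away from $X^*$. The proof of (b) uses only $\Pr(x\in\Omega)=p$, so it also covers samples of fixed size.

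\section{Related Work}

The Schatten TT norm is due to Phien et al.~\cite{phien,bengua}. They motivate it by the entropy of the singular values, which is a different quantity from the entropy of the entries that appears here. Existing guarantees for completion by sums of nuclear norms~\cite{huang,imh}, by incoherent tensor norms~\cite{yuan}, and by Riemannian methods in the TT format~\cite{cai,budzinskiy} are stated through the largest leverage score or the largest entry. For a tensor such as $u^{\otimes K}$, these exceed their typical values by a factor exponential in $K$. For a single unfolding, the dependence on the largest leverage score is now known with the optimal logarithm~\cite{chen,yan}. Chen et al.~\cite{chenany} handle coherent matrices by adapting the sampling to the leverage scores, whereas our sampling is uniform.

Oymak et al.~\cite{oymak} and Mu et al.~\cite{mu} bound the sample size of a combination of norms from below by the smallest of certain quantities attached to its terms. For rank-one tensors and fixed $I$, this bound has order $\sqrt N$. It is consistent with Theorem~\ref{thm:entropy}, because $h\le\log I$. Our results show that its usual interpretation, that a sum is no better than its best term, does not extend to the completion of coherent tensors.

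Error bounds without incoherence are known for matrices in the entrywise $\ell_1$ norm~\cite{srebro,foygel}. For a square unfolding they have order $N^{1/4}p^{-1/2}\|Q(X^*)\|_s$, up to logarithms. Theorem~\ref{thm:main} gives a bound of this form for the Schatten TT norm by H\"older's inequality, up to a factor $KI^{1/4}\log^2N$. Proposition~\ref{prop:sharp}(b) shows that the $\ell_{4/3}$ bound itself is out of reach of one unfolding.

Our proofs borrow several tools. Lemma~\ref{lem:box} is a version, uniform over submatrices, of the max-norm bound of Foygel and Srebro~\cite{foygel}, and its proof uses random projection as in the theory of margins~\cite{bendavid}. The splitting into rows and columns in Lemma~\ref{lem:split} is modeled on the noncommutative Khintchine inequality~\cite{lpp}; the dual norms appear in~\cite{chen}. The mixed-norm inequality is Littlewood's~\cite{littlewood}. Lemma~\ref{lem:cone} adapts the standard cone argument~\cite{tomioka}, and Lemma~\ref{lem:typical} is a block argument of a kind common in ergodic theory~\cite{shields}. To our knowledge, the use of nested cuts to reach Littlewood's inequality is new, as are the resulting thresholds. Table~\ref{tab} summarizes the comparison.

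\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\toprule
Setting & Best single unfolding & Schatten TT norm\\
\midrule
Worst $\ell_{4/3}$ error per unit of norm, $p=1/2$ & $\gtrsim N^{1/8}$ & $\lesssim KI^{1/4}\log^2N$\\
Entries needed, identical injective cores & $\gtrsim Ne^{-H_{\min}/2}$ & $Ne^{-H_K/2+o(K)}$\\
Entries needed, middle cut incoherent, $4\mid K$ & $N^{1/2}$ & $N^{3/4}$\\
\bottomrule
\end{tabular}
\caption{One unfolding against the average of all. The last row omits logarithms and factors in $\mu$ and $R$.}\label{tab}
\end{table}

\section{Conclusion}

We asked what the Schatten TT norm gains from using every cut. It gains a nearly optimal error bound for all tensors, and an exact recovery threshold set by typical entries instead of the largest one. The price is that incoherence at one cut no longer gives the sample size of that cut.

Our thresholds concern the convex program. They remain exponential in $K$, and they are not information-theoretic limits for low-rank tensors. We have not optimized the polynomial factors. We proved that Theorems~\ref{thm:upper} and~\ref{thm:lower} meet for identical injective cores; whether they meet for the independent random cores in the experiments of~\cite{imh} is left open.

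\appendix

\section{Proof of Theorem~\ref{thm:main}}

For a matrix $M$, let $\row(M)$ be the sum of the Euclidean norms of its rows, and let $\col(M)$ be the same sum for its columns. Put $J=\lceil\log_2N\rceil$. In the first two steps, $\Omega$ is viewed as a set of entries of a matrix with $N$ entries.

\paragraph{Step 1.} Bound a matrix whose factors have short rows.

\begin{lemma}\label{lem:box}
With probability at least $1-N^{-2}$, the following holds for all sets $\mA$ of rows and $\mB$ of columns, and all vectors $a_i,b_j$ of norm at most one. If $\langle a_i,b_j\rangle=0$ on $\Omega\cap(\mA\times\mB)$, then
\[
\sum_{(i,j)\in\mA\times\mB}\langle a_i,b_j\rangle^2\le Cp^{-1}\max\{|\mA|,|\mB|\}\log^2N .
\]
\end{lemma}

\begin{proof}
Let $t\in\{2^{-1},\dots,2^{-J}\}$, $m\in[N]$ and $d=\lceil40t^{-2}\log N\rceil$. Let $\mathcal F(m,t)$ be the family of all sets
\[
\{(i,j)\in\mA\times\mB:\ |\langle s_i,s'_j\rangle|\ge dt/\pi\},\qquad|\mA|,|\mB|\le m,\quad s_i,s'_j\in\{\pm1\}^d .
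\]
It has at most $(N2^d+1)^{2m}$ members, so $\log|\mathcal F(m,t)|\le Cmt^{-2}\log N$. A fixed set $S$ misses $\Omega$ with probability at most $e^{-p|S|}$. Take a union bound over the family and over the at most $N^2$ pairs $(m,t)$. With probability at least $1-N^{-2}$, every $S\in\mathcal F(m,t)$ that misses $\Omega$ has
\begin{equation}\label{eq:count}
|S|\le Cp^{-1}mt^{-2}\log N .
\end{equation}

Fix such an $\Omega$. Take vectors as in the statement, which we may assume nonzero, and let $m=\max\{|\mA|,|\mB|\}$. Draw independent standard Gaussian vectors $g_1,\dots,g_d$, and put $s_{il}=\sign\langle g_l,a_i\rangle$ and $s'_{jl}=\sign\langle g_l,b_j\rangle$. Then
\[
\mathbb E\langle s_i,s'_j\rangle=\frac{2d}\pi\arcsin\frac{\langle a_i,b_j\rangle}{\|a_i\|\|b_j\|}.
\]
This mean is zero on $\Omega$, and its magnitude is at least $2dt/\pi$ when $|\langle a_i,b_j\rangle|\ge t$. By Hoeffding's inequality, a deviation of $dt/\pi$ or more has probability at most $2e^{-dt^2/(2\pi^2)}<1/N$. So for some outcome, no pair $(i,j)$ has such a deviation. The corresponding member of $\mathcal F(m,t)$ misses $\Omega$ and contains every pair with $|\langle a_i,b_j\rangle|\ge t$.

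The number $n_t$ of these pairs therefore obeys \eqref{eq:count}. The sum in the statement is at most $\sum_t4t^2n_t+N4^{-J}$, which proves the lemma.
\end{proof}

\paragraph{Step 2.} Assign each entry to its row or to its column.

\begin{lemma}\label{lem:split}
There is an absolute constant $C_1\ge1$ such that the following holds on the event of Lemma~\ref{lem:box}, with $\Lambda=C_1p^{-1/2}\log^2N$. For every matrix $M$ that vanishes on $\Omega$, there is a set $A$ of entries with
\[
\row(M\one_A)+\col(M\one_{A^c})\le\Lambda\|M\|_s .
\]
\end{lemma}

\begin{proof}
Assume $\|M\|_s=1$. The singular value decomposition gives $M_{ij}=\langle a_i,b_j\rangle$ with $\sum_i\|a_i\|^2=\sum_j\|b_j\|^2=1$. For $0\le q<J$, let $\mA_q=\{i:2^{-q-1}<\|a_i\|\le2^{-q}\}$, and let $\mA_J$ consist of the remaining rows. The numbers $u_q=2^{-q}|\mA_q|^{1/2}$ satisfy $\sum_qu_q^2\le4+N4^{-J}\le5$. Define $\mB_q$ and $v_q$ in the same way from the columns.

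Let $M_{qq'}$ be the block on $\mA_q\times\mB_{q'}$. Lemma~\ref{lem:box}, applied to $2^qa_i$ and $2^{q'}b_j$, gives
\[
\|M_{qq'}\|_F\le Cp^{-1/2}2^{-q-q'}\max\{|\mA_q|,|\mB_{q'}|\}^{1/2}\log N .
\]
If $|\mA_q|\le|\mB_{q'}|$, put the block into $A$. Then
\[
\row(M_{qq'})\le|\mA_q|^{1/2}\|M_{qq'}\|_F\le Cp^{-1/2}u_qv_{q'}\log N.
\]
Otherwise put it into $A^c$, and the same bound holds for $\col(M_{qq'})$. Now sum over the blocks, using $\sum_{q,q'}u_qv_{q'}\le5(J+1)$.
\end{proof}

We call $\Omega$ \emph{good} if the conclusion of Lemma~\ref{lem:split} holds at all $K-1$ cuts. This has probability at least $1-1/N$. All our upper bounds hold whenever $\Omega$ is good.

\paragraph{Step 3.} Combine the cuts.

Littlewood's mixed-norm inequality states that every nonnegative matrix $M$ satisfies
\begin{equation}\label{eq:littlewood}
\|M\|_{4/3}\le\sqrt{\row(M)\col(M)} .
\end{equation}
Indeed, two applications of H\"older's inequality give
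\[
\sum_{y,z}M_{yz}^{4/3}\le\sum_y\Bigl(\sum_zM_{yz}^2\Bigr)^{1/3}\Bigl(\sum_zM_{yz}\Bigr)^{2/3}\le\row(M)^{2/3}\Bigl(\sum_y\Bigl(\sum_zM_{yz}\Bigr)^2\Bigr)^{1/3},
\]
and the last factor is at most $\col(M)^{2/3}$ by Minkowski's inequality.

Let $\Omega$ be good and $P_\Omega\Delta=0$. For $1\le k\le K-1$, let $A_k$ be the set that Lemma~\ref{lem:split} gives for $Q_k(\Delta)$. Let $A_0=[I]^K$ and $A_K=\emptyset$, and regard $Q_0$ as reshaping into one row and $Q_K$ as reshaping into one column. Put
\[
a_k=\row\bigl(Q_k(\Delta\one_{A_k})\bigr),\qquad b_k=\col\bigl(Q_k(\Delta\one_{A_k^c})\bigr).
\]
Then $a_0=b_K=\|\Delta\|_F$, and $a_k+b_k\le\Lambda\|Q_k(\Delta)\|_s$ for $1\le k\le K-1$.

Every entry lies in $A_0$ and none lies in $A_K$, so the sets $B_k=A_{k-1}\setminus A_k$, $1\le k\le K$, cover all entries. Define a matrix from the mode-$k$ fibers by
\[
M_{yz}=\|(\Delta\one_{B_k})(y,\cdot,z)\|_2,\qquad y\in[I]^{k-1},\quad z\in[I]^{K-k}.
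\]
We have $\row(M)\le a_{k-1}$ because $B_k\subset A_{k-1}$, and $\col(M)\le b_k$ because $B_k\subset A_k^c$. On each fiber, $\|\cdot\|_{4/3}\le I^{1/4}\|\cdot\|_2$. Hence \eqref{eq:littlewood} gives $\|\Delta\one_{B_k}\|_{4/3}\le I^{1/4}\sqrt{a_{k-1}b_k}$, and
\[
\|\Delta\|_{4/3}\le\frac{I^{1/4}}2\sum_{k=1}^K(a_{k-1}+b_k)\le KI^{1/4}\Lambda\|\Delta\|_{s,T}.
\]

For general $\Delta$, apply this to $\Delta-P_\Omega\Delta$. Both $\|P_\Omega\Delta\|_{s,T}$ and $\|P_\Omega\Delta\|_{4/3}$ are at most $N^{1/4}\|P_\Omega\Delta\|_F$, so \eqref{eq:main} follows with $C_0=2C_1$. Finally, $X^*$ is feasible for \eqref{eq:prob}. Thus $\Delta=\hat X-X^*$ has $\|\Delta\|_{s,T}\le2\|X^*\|_{s,T}$ and $\|P_\Omega\Delta\|_F\le2\zeta$. \qed

\section{Proof of Proposition~\ref{prop:sharp}}

(a) There are at least $\lfloor(K-1)/2\rfloor$ modes on each side of mode $\lceil K/2\rceil$. On each side, choose a product set of size $m\in[1/(2p),1/p]$. This is possible with $m=iI^j$, where $I^j\le1/p<I^{j+1}$ and $i=\lfloor1/(pI^j)\rfloor$. Let $B$ be the product of these two sets with $[I]$ in the middle mode, so that $|B|=Im^2$. By averaging over cyclic shifts of the modes' indices, we may assume $|B\cap\Omega|\le p|B|$.

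Take $\Delta=\one_B-\one_{B\cap\Omega}$. At every cut, $\one_B$ has rank one, and $B$ meets at most $m$ rows or at most $m$ columns. Therefore
\[
\|Q_k(\Delta)\|_s\le\sqrt{|B|}+\sqrt{mp|B|}\le2\sqrt{|B|},\qquad\|\Delta\|_{4/3}\ge(|B|/2)^{3/4}.
\]
The ratio is at least $2^{-7/4}(Im^2)^{1/4}\ge\frac15I^{1/4}p^{-1/2}$.

(b) After transposing if necessary, the rows have length at least $\sqrt N$. Some row has $m\ge\sqrt N/2$ unobserved entries. Their indicator has $\ell_{4/3}$ norm $m^{3/4}$ and nuclear norm $m^{1/2}$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

For $1\le k\le K$, let $\mS_k=\mU_{k-1}\otimes\R^I\otimes\mV_k$, and let $T_k$ be the orthogonal projection onto $\mS_k$.

\begin{lemma}\label{lem:cone}
Suppose $\|X^*+\Delta\|_{s,T}\le\|X^*\|_{s,T}$, and put $\omega=\max_k\|T_k\Delta\|_F$. Then $\|\Delta\|_F\le2K\sqrt R\,\omega$ and $\|\Delta\|_{s,T}\le4KR\,\omega$.
\end{lemma}

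\begin{proof}
Let $E_k$ project onto $\mU_k\otimes\R^{I^{K-k}}$, and let $F_k$ project onto $\R^{I^k}\otimes\mV_k$. Then $T_k=E_{k-1}F_k$, and $E_kE_{k-1}=E_{k-1}E_k=E_k$ by \eqref{eq:nested}. Put $\Delta_k=(1-E_k)(1-F_k)\Delta$ for $1\le k\le K-1$. The subgradient inequality for the nuclear norm reads
\begin{equation}\label{eq:subgrad}
\|Q_k(X^*+\Delta)\|_s\ge\|Q_k(X^*)\|_s+\langle U_kV_k^T,Q_k(\Delta)\rangle+\|Q_k(\Delta_k)\|_s .
\end{equation}
As a tensor, $U_kV_k^T$ lies in $\mS_k$ and has Frobenius norm at most $\sqrt R$. Summing \eqref{eq:subgrad} over $k$ gives
\[
\sum_{k=1}^{K-1}\|Q_k(\Delta_k)\|_s\le(K-1)\sqrt R\,\omega .
\]
Next, by telescoping,
\[
\Delta=E_{K-1}\Delta+\sum_{k=1}^{K-1}E_{k-1}(1-E_k)\Delta=T_K\Delta+\sum_{k=1}^{K-1}\bigl((1-E_k)T_k\Delta+E_{k-1}\Delta_k\bigr).
\]
Hence $\|\Delta\|_F\le K\omega+(K-1)\sqrt R\,\omega\le2K\sqrt R\,\omega$. Finally, $Q_k(\Delta-\Delta_k)$ has rank at most $2R$ and Frobenius norm at most $\|\Delta\|_F$. So $\|\Delta\|_{s,T}\le\sqrt R\,\omega+\sqrt{2R}\,\|\Delta\|_F\le4KR\,\omega$.
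\end{proof}

Let $\Omega$ be good and $\Delta=\hat X-X^*$. Choose $k$ and $W\in\mS_k$ with $\|W\|_F=1$ and $\langle W,\Delta\rangle=\omega$. We can write $W(y,i,z)=e_y^TU_{k-1}Z_iV_k^Te_z$ with $\sum_i\|Z_i\|_F^2=1$. It follows that
\[
\sum_iW(y,i,z)^2\le\pi_k(y,z).
\]
Let $W'$ be the restriction of $W$ to the entries with $\pi_k(y,z)>\theta^2$, and let $W''=W-W'$. Assumption~\ref{asmp} gives $\|W'\|_F\le1/(8K\sqrt R)$. Also $\|W''\|_4^4\le\|W''\|_\infty^2\le\theta^2$. By H\"older's inequality, Theorem~\ref{thm:main} and Lemma~\ref{lem:cone},
\[
\omega\le\frac{\|\Delta\|_F}{8K\sqrt R}+\sqrt\theta\,\|\Delta\|_{4/3}\le\frac\omega4+\sqrt\theta\,\Gamma\bigl(4KR\,\omega+2N^{1/4}\zeta\bigr).
\]
With $C=256C_0^2$, the condition on $p$ says that $\sqrt\theta\,\Gamma\le1/(16KR)$. Thus $\omega\le N^{1/4}\zeta/(4KR)$, and Lemma~\ref{lem:cone} gives $\|\Delta\|_F\le N^{1/4}\zeta$. \qed

\section{Proof of Theorem~\ref{thm:lower}}

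We enclose the large entries of $X^*$ in a small set whose indicator has low TT rank. We then erase the unobserved entries of that set.

\paragraph{Step 1.} Construct the set.

Take a right-orthogonal TT decomposition~\cite{oseledets}, that is, $X^*(x)=G_1(x_1)\cdots G_K(x_K)$ with $\sum_iG_k(i)G_k(i)^T$ equal to the identity for every $k$. For $k=1$ this uses $\|X^*\|_F=1$. Divide the modes into $m=\lceil K/L\rceil$ consecutive blocks of length at most $L$, and write $x=(w_1,\dots,w_m)$ accordingly. Let $f_j(w_j)$ be the squared Frobenius norm of the product of the cores in block $j$. Then
\[
\sum_wf_j(w)\le R,\qquad X^*(x)^2\le\prod_{j=1}^mf_j(w_j).
\]
Define $s_j(w)=\lceil\log(R/f_j(w))\rceil\in\{0,1,\dots,\infty\}$ and $B=\{x:\sum_js_j(w_j)\le\tau\}$. If $|X^*(x)|\ge\theta$, then $\sum_js_j(w_j)\le m\log(eR)+2\log(1/\theta)=\tau$, so $x\in B$. Since $\sum_we^{-s_j(w)}\le1$ for each $j$, we also have $|B|\le e^\tau$.

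\paragraph{Step 2.} Bound the part outside the set.

A row of $Q_k(\one_{B^c})$ is determined by two things. One is the sum of the $s_j$ over the blocks completed by mode $k$, where all values above $\tau$ are equivalent. The other is the list of fewer than $L$ symbols read in the current block. So there are at most $(\tau+2)I^L$ distinct rows. Rank is submultiplicative under entrywise products, so $Q_k(X^*\one_{B^c})$ has rank at most $R(\tau+2)I^L$. All its entries have magnitude below $\theta$, and the hypothesis yields $\|Q_k(X^*\one_{B^c})\|_s\le1/2$.

\paragraph{Step 3.} Compare.

The tensor $X'=X^*\one_{B^c}+X^*\one_{B\cap\Omega}$ fits the data. We have $\mathbb E\|X^*\one_{B\cap\Omega}\|_1\le p\sqrt{|B|}\le pe^{\tau/2}$. By Markov's inequality, $\|X^*\one_{B\cap\Omega}\|_1<1/2$ with probability at least $1-2pe^{\tau/2}$. In that case \eqref{eq:basic} gives $\|Q_k(X')\|_s<1\le\|Q_k(X^*)\|_s$ at every cut. As $e^{\tau/2}=(eR)^{m/2}/\theta$, the theorem follows. \qed

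\section{Proof of Theorem~\ref{thm:entropy}}

In this section, constants may depend on $G$, $\alpha$ and $\beta$, but not on $K$.

\paragraph{Step 1.} Compare with a stationary process.

Let $\Phi(A)=\sum_iG(i)AG(i)^T$, acting on symmetric matrices. By injectivity, a power of $\Phi$ maps every nonzero positive semidefinite matrix to a positive definite one. The Perron--Frobenius theorem for such maps~\cite{evans,pvwc} states that the spectral radius is a simple eigenvalue, that all other eigenvalues have smaller modulus, and that its eigenvectors for $\Phi$ and for the adjoint $\Phi^*$ are positive definite.

Rescale the cores, conjugate them by the square root of the eigenvector of $\Phi$, and transform $\alpha,\beta$ to match. This changes $X_K^*$ only by a scalar. We may thus assume that, for some $\rho\succ0$ of trace one,
\[
\Phi(\mathrm{Id})=\mathrm{Id},\qquad\Phi^*(\rho)=\rho,\qquad\Phi^m(A)\to\tr(\rho A)\,\mathrm{Id},\qquad(\Phi^*)^m(A)\to\tr(A)\,\rho .
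\]
Put $\nu(w)=\tr(G(w)^T\rho\,G(w))$. The first two identities show that $\nu$ is the law of a stationary process on $[I]$. The third shows that the process is mixing, hence ergodic. Let $h$ be its entropy rate, and let $c\in(0,1]$ be the least eigenvalue of $\rho$. Then $c\|G(w)\|_F^2\le\nu(w)$, and so
\begin{equation}\label{eq:submult}
\nu(ww')\le\nu(w)\|G(w')\|_F^2\le c^{-1}\nu(w)\nu(w').
\end{equation}

We claim that, for a constant $D$ and all large $K$,
\begin{equation}\label{eq:dom}
\ell_k(y)\le D\nu(y),\qquad r_k(z)\le D\nu(z),\qquad X_K^*(x)^2/\|X_K^*\|_F^2\le D\nu(x).
\end{equation}
The space $\mU_k$ lies in the range of the matrix with rows $\alpha^TG(y)$, $y\in[I]^k$. The Gram matrix of its columns is $(\Phi^*)^k(\alpha\alpha^T)$, which tends to $\|\alpha\|^2\rho\succ0$. For $k$ beyond some constant, therefore, $\ell_k(y)$ is at most a constant times $\|G(y)\|_F^2\le\nu(y)/c$. There are only finitely many shorter words. For these, $\ell_k(y)\le1$, and $\ell_k(y)=0$ if $\nu(y)=0$.

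The bound on $r_k$ follows in the same way from $\Phi^m(\beta\beta^T)\to(\beta^T\rho\beta)\,\mathrm{Id}$. The last bound holds because $\|X_K^*\|_F^2=\alpha^T\Phi^K(\beta\beta^T)\alpha$ has a positive limit.

\paragraph{Step 2.} Construct typical sets with exponentially small complements.

\begin{lemma}\label{lem:typical}
For every $\delta\in(0,1)$ there is $\gamma>0$ such that the following holds for all large $K$. For each $0\le m\le K$, some set $\mT_m\subset[I]^m$ satisfies
\[
\nu(\mT_m^c)\le e^{-\gamma K},\qquad|\mT_m|\le e^{mh+\delta K},\qquad\nu(w)\le e^{-mh+\delta K}\quad(w\in\mT_m).
\]
\end{lemma}

\begin{proof}
Put $\xi=\delta/(3+\log I)$. Call a word $w$ of length $L$ typical if $e^{-L(h+\xi)}\le\nu(w)\le e^{-L(h-\xi)}$. By the Shannon--McMillan theorem for ergodic processes~\cite{shields}, the probability $\epsilon_L$ of the atypical words tends to zero. Fix $L$ with $\epsilon_L^{\xi}\le c/4$ and $\log(2/c)\le\xi L$.

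Cut a word of length $m$ into $q=\lfloor m/L\rfloor$ blocks of length $L$ and a remainder. Let $\mT_m$ consist of the words with at most $\xi K/L$ atypical blocks. By \eqref{eq:submult}, the joint law of the blocks is at most $c^{-q}$ times the product law. A union bound over the positions of the atypical blocks gives
\[
\nu(\mT_m^c)\le(2/c)^{q}\epsilon_L^{\xi K/L}\le2^{-K/L}.
\]
There are at most $e^{L(h+\xi)}$ typical blocks, so $|\mT_m|\le2^qe^{m(h+\xi)}I^{\xi K+L}$. In a word $w\in\mT_m$, the typical blocks have total length at least $m-L-\xi K$, so
\[
\nu(w)\le c^{-q}e^{-(m-L-\xi K)h+\xi K}.
\]
Since $\max\{2^q,c^{-q}\}\le e^{\xi K}$ and $h\le\log I$, the claimed bounds hold once $\xi K\ge L\log I$.
\end{proof}

By \eqref{eq:dom}, the distribution $X_K^*(x)^2/\|X_K^*\|_F^2$ gives mass $1-o(1)$ to $\mT_K$. This set has at most $e^{K(h+\delta)}$ points, each of mass at most $De^{-K(h-\delta)}$. As $\delta$ is arbitrary and $H_K\le K\log I$, we get $H_K/K\to h$.

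\paragraph{Step 3.} Apply the general bounds.

Take $\delta=\min\{\eta,1\}/2$. For (a), put $\theta^2=D^2e^{-(K-1)h+2\delta K}$. If $y\in\mT_{k-1}$ and $z\in\mT_{K-k}$, then $\pi_k(y,z)\le\theta^2$ by \eqref{eq:dom}. The sum of $\pi_k$ over all other pairs is at most $2D^2e^{-\gamma K}$. So Assumption~\ref{asmp} holds for large $K$. Theorem~\ref{thm:upper} then requires only $p\ge K^{O(1)}e^{-K(h/2-\delta)}$, which proves (a).

For (b), normalize $X_K^*$ and put $\theta^2=e^{-K(h+2\delta)}$. The entries of magnitude below $\theta$ have squared sum at most
\[
D\nu(\mT_K^c)+|\mT_K|\theta^2\le De^{-\gamma K}+e^{-\delta K}.
\]
Apply Theorem~\ref{thm:lower} with a constant $L\ge\log(eR)/\delta$. Then $\tau\le K(h+3\delta)+\log(eR)$, so its hypothesis holds for large $K$. The probability of not failing is at most $2pe^{\tau/2}=O(e^{-K(\eta-3\delta/2)})$, which tends to zero. \qed

\section{Proof of Proposition~\ref{prop:single}}

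Let $M=Q(X^*)=U\Sigma V^T$ be a compact singular value decomposition. Every entry satisfies $|M_{ij}|\le\|X^*\|_F\|U^Te_i\|\|V^Te_j\|$. So, after transposing if necessary, some row $i$ has $\ell:=\|U^Te_i\|^2\ge\|X^*\|_\infty/\|X^*\|_F$.

Put $W=e_ie_i^TUV^T$. The nuclear norm is differentiable at the matrix $U\Sigma$ of full column rank, with gradient $U$. Hence
\[
\|M-tW\|_s=\|U\Sigma-te_ie_i^TU\|_s=\|M\|_s-t\ell+o(t).
\]
The matrix $P_\Omega W$ has at most one nonzero row, so $\mathbb E\|P_\Omega W\|_s^2=p\|W\|_F^2=p\ell$. With probability at least $1-p/\ell$, we have $\|P_\Omega W\|_s<\ell$. In that case, for small $t>0$, the matrix $M-tW+tP_\Omega W$ fits the data and has smaller nuclear norm than $M$. \qed

\section{Proof of Theorem~\ref{thm:onecut}}

(a) Let $\Omega$ be good and $\Delta=\hat X-X^*$. With $\omega$ as in Lemma~\ref{lem:cone}, choose a unit tensor $W\in\mS_k$ such that $\langle W,\Delta\rangle=\omega$. We claim that, at some cut $j$, every row and column of $Q_j(W)$ has squared norm at most $\mu RI^{-g}$.

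Suppose first that $k\le k'$. By \eqref{eq:nested}, the rows of $Q_{k'}(W)$ lie in $\mV_{k'}$. Let $m_y$ be their squared norms, so that $\sum_ym_y=1$. Then \eqref{eq:onecut} gives
\[
W(y,z)^2\le m_y\,\mu RI^{-(K-k')},\qquad y\in[I]^{k'},\quad z\in[I]^{K-k'}.
\]
Take $j=k'+g\le K-1$. A row of $Q_j(W)$ has squared norm at most $I^{K-j}\mu RI^{-(K-k')}=\mu RI^{-g}$. A column has squared norm at most $I^g\mu RI^{-(K-k')}\le\mu RI^{-g}$. If $k>k'$, the columns of $Q_{k'}(W)$ lie in $\mU_{k'}$, and the mirror argument works with $j=k'-g$.

Apply Lemma~\ref{lem:split} at cut $j$. Use the Cauchy--Schwarz inequality on rows for the part in $A$, and on columns for the part in $A^c$. Together with Lemma~\ref{lem:cone}, this gives
\[
\omega\le\sqrt{\mu RI^{-g}}\,\Lambda\|Q_j(\Delta)\|_s\le\sqrt{\mu RI^{-g}}\,\Lambda\cdot4K^2R\,\omega .
\]
The condition on $p$ makes the coefficient of $\omega$ less than one. So $\omega=0$, and $\Delta=0$.

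(b) By reversing the modes, assume $k'\ge K/2$, so that $k'\ge2$. Let $\one$ be the all-ones tensor, and put
\[
F=\{x:x_1=\dots=x_{k'}=1\},\qquad X^*=\one+\one_F .
\]
The TT ranks are at most two. At cut $k'$ the rank is one, the right singular vector is constant, and $\ell_{k'}\le4/(I^{k'}+3)$. So \eqref{eq:onecut} holds with $\mu=4$.

For $j<k'$, apply \eqref{eq:subgrad} at the tensor $\one$ with perturbation $\one_F$. The inner product there is nonnegative, so
\[
\|Q_j(X^*)\|_s\ge\sqrt N+\sqrt{|F|(1-I^{-j})(1-I^{-(k'-j)})}\ge\sqrt N+\tfrac12\sqrt{|F|}.
\]
At the other cuts, $\|Q_j(X^*)\|_s\ge\|X^*\|_F\ge\sqrt N$. Since $(k'-1)/(K-1)\ge1/3$, we obtain $\|X^*\|_{s,T}\ge\sqrt N+\frac16\sqrt{|F|}$.

The tensor $X'=\one+\one_{F\cap\Omega}$ fits the data. Only $K-k'$ modes vary on $F$, so $\one_{F\cap\Omega}$ has rank at most $I^g$ at every cut. Hence $\|X'\|_{s,T}\le\sqrt N+\sqrt{I^g|F\cap\Omega|}$. This is less than $\|X^*\|_{s,T}$ unless $|F\cap\Omega|\ge|F|/(36I^g)$. By Markov's inequality, the latter event has probability at most $36pI^g$. \qed

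\end{document}
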